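# Optimal state-space inference for Gaussian Processes on one dimension

Claude

*Autonomous unpublished manuscript*

Loper, Blei, Cunningham and Paninski [1] proved that Latent Exponentially Generated (LEG) kernels uniformly approximate every continuous integrable stationary kernel, and they conjectured that these hypotheses can be weakened. The purpose of such an approximation is linear-time inference. However, a uniform bound on the kernel does not show that one fixed rank stays accurate as the data grow. Nor does it say how large the rank must be, or whether another kind of algorithm could do better. We answer these questions for all continuous stationary kernels, the last two up to logarithmic factors.

- Section 1 collects the background we need on spectra and LEG kernels.
- Section 2 defines the error of inference, taking the worst case over sample sizes, observation times and noise levels. We bound this error by a Hellinger distance between spectra, and we discuss earlier work.
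- Section 3 determines how general LEG models are. As the rank grows, their error converges to **exactly half the variance carried by the singular continuous spectrum** (Theorem 1). No algorithm with bounded memory has a smaller limit. In particular, integrability is not necessary and uniform approximation of the kernel is not sufficient.
- Section 4 contains the main result (Theorem 2): **kernel by kernel, LEG models are nearly optimal among all bounded-memory forecasters**. Suppose memory $M$ achieves error $\varepsilon$, even with a different nonlinear algorithm for each set of observation times and noise levels. Then a single LEG kernel of rank about $M$ achieves error about $\varepsilon$ on all of them. Up to logarithmic factors, the required rank is the degree of rational approximation of the spectrum in Hellinger distance.
- Section 5 lists what remains open.

## 1 Background on spectra and LEG kernels

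Throughout, $z:\mathbb R\to\mathbb R^n$ is a zero-mean stationary Gaussian Process with a continuous kernel $C$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $n$.

### 1.1 Spectra

Bochner's theorem gives

$$C(\tau)=\int e^{-2\pi i\omega\tau}d\mu(\omega),$$

where the **spectrum** $\mu$ is a finite nonnegative-definite-matrix-valued measure with $\mu(-S)=\overline{\mu(S)}$. Write $|\mu|=\operatorname{tr}\mu(\mathbb R)$. The spectrum splits into a density, a set of atoms, and a singular continuous part:

$$\mu=f\,d\omega+\mu_{\rm pp}+\mu_{\rm sc}.$$

We use the following standard facts [2, 3].

- The kernel of $f\,d\omega$ tends to zero at infinity. The kernel of any atomless spectrum tends to zero in Cesàro mean square (Wiener's theorem).
- The sequence $(z(hk))_{k\in\mathbb Z}$ has a **folded** spectrum on the circle $[-\frac12,\frac12)$, namely the image of $\mu$ under $\omega\mapsto h\omega \bmod 1$. Folding preserves the three types of spectrum.
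- For a spectrum $\mu'$ on the circle, let $T_W(\mu')$ be the covariance matrix of $W$ consecutive samples. List the eigenvalues of all the atoms of $\mu'$ in decreasing order, padding with zeros. As $W\to\infty$, the $k$th largest eigenvalue of $T_W(\mu')/W$ converges to the $k$th entry of this list.

To see the last fact, note that the atomless part of $T_W/W$ vanishes in Frobenius norm by Wiener's theorem. An atom at $\theta$ contributes $u_\theta u_\theta^*\otimes\mu'(\{\theta\})$, where the unit vectors $u_\theta$ are asymptotically orthogonal.

### 1.2 The Hellinger distance

For spectra $\mu,\nu$ dominated by a scalar measure $\eta$, let

$$d(\mu,\nu)^2=\int\left\|\Big(\frac{d\mu}{d\eta}\Big)^{1/2}-\Big(\frac{d\nu}{d\eta}\Big)^{1/2}\right\|_F^2d\eta .$$

This is a metric, and $d(\mu,0)^2=|\mu|$. The map $(X,Y)\mapsto\operatorname{tr}X^{1/2}Y^{1/2}$ is homogeneous and jointly concave [4], so

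$$d(\mu_1+\mu_2,\nu_1+\nu_2)^2\le d(\mu_1,\nu_1)^2+d(\mu_2,\nu_2)^2.\tag{1}$$

If $\phi:\mathbb R\to\mathbb R$ is $c$-Lipschitz, then $\|\phi(X)-\phi(Y)\|_F\le c\|X-Y\|_F$ for Hermitian $X,Y$ [5]. For arbitrary square matrices write $|X|=(X^*X)^{1/2}$. When $\phi$ is even, applying the same bound to Hermitian dilations gives

$$\|\phi(|X|)-\phi(|Y|)\|_F\le\sqrt2\,c\,\|X-Y\|_F.\tag{2}$$

### 1.3 LEG kernels

A LEG kernel of **rank** $\ell$ has the form

$$B\exp\left(-\tfrac\tau2(NN^\top+R-R^\top)\right)B^\top,\qquad\tau\ge0,$$

with $N,R\in\mathbb R^{\ell\times\ell}$ and $B\in\mathbb R^{n\times\ell}$. We treat observation noise separately. Inference from $m$ ordered observations costs $O(\ell^3m)$ operations.

Sums of LEG kernels are LEG kernels whose ranks add, and rescaling time preserves the rank [1]. We need two kinds of LEG spectra.

- *Atoms.* A pair of atoms at $\pm\omega$ is a LEG spectrum of rank at most $2n$, with $N=0$ [1].
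- *Rational densities.* An integrable spectral density whose entries are rational of degree at most $D$ is a LEG spectrum of rank $O(D)$. Indeed, it has a real, stable, strictly proper rational spectral factor of degree $O(D)$ [6]. A minimal realization of this factor is a stable state-space model, and whitening its state puts it in LEG form [1].

## 2 Accuracy of LEG inference

### 2.1 Definitions

**Definition 1.** An **experiment** consists of times $t_1\le\cdots\le t_m$ and noise levels $\sigma_1,\ldots,\sigma_m>0$. We observe

$$x_j=z(t_j)+\sigma_je_j,$$

where the $e_j\sim\mathcal N(0,I)$ are independent of each other and of $z$. We write $p_\mu$ for the law of the data. The **size** of the experiment is $P=\sum_j\sigma_j^{-2}$.

With unit noise, $P$ is the number of observations. In general we count total precision, because $k$ simultaneous observations of variance $k\sigma^2$ are worth one observation of variance $\sigma^2$.

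**Definition 2.** A **forecaster** for an experiment is a sequence of conditional densities $q_j(x_j|x_{<j})$, with product $q$. Its **regret** is $\mathrm{KL}(p_\mu\|q)$, the expected log-likelihood it loses relative to exact inference.

The forecaster has **memory** $M$ if, for each $j$, all of $q_j,q_{j+1},\ldots$ depend on $x_{<j}$ only through a common summary consisting of $M$ linear functionals and $M$ arbitrary bits.

There is no limit on computation, and the forecaster may know the kernel and the whole experiment in advance. The definition covers time-varying Kalman filters, conditioning on recent observations, finite feature expansions, and recurrent networks with finitely many bits of state.

**Definition 3.** With $\nu$ ranging over LEG spectra of rank at most $\ell$, let

$$\begin{aligned}
E_{\rm mem}(M)&=\sup_{\text{experiments}}\ \inf_{q\text{ of memory }M}\ \mathrm{KL}(p_\mu\|q)/P,\\
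E_{\rm LEG}(\ell)&=\inf_\nu\ \sup_{\text{experiments}}\ \mathrm{KL}(p_\mu\|p_\nu)/P,\\
E_{\rm spec}(\ell)&=\inf_\nu\ d(\mu,\nu)^2.
\end{aligned}$$

Note the order of the quantifiers: the forecaster is chosen after the experiment, and the LEG kernel before it. The Kalman filter of a rank-$\ell$ model has memory $\ell$, so $E_{\rm mem}(\ell)\le E_{\rm LEG}(\ell)$.

### 2.2 Connections to earlier work

State-space approximations of particular kernels are developed in [7, 8], and exponentially convergent approximations of Matérn processes on intervals in [9]. The theorem of [1] covers all continuous integrable kernels, without a rate. We know of no earlier characterization of the kernels for which a fixed rank suffices, and of no earlier kernel-by-kernel optimality theorem of the kind proved here.

Several of our tools are borrowed.

- For scalar processes, $d$ is the transport distance computed by Gray, Neuhoff and Shields [10].
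- The link between state dimension and past–future canonical correlations is due to Akaike [11]. Lemma 3 is a version of the Gaussian information bottleneck [12], which was applied to dynamical systems in [13]. A related argument connects mutual information with average prediction error in [14].
- The Adamjan–Arov–Krein theorem and Peller's theory relate the singular values of an infinite Hankel matrix to rational approximation [15]. Average regret controls only normalized finite sections, so we need a different inverse theorem (Lemma 5). Its decomposition into dyadic scales follows that tradition.
- Lemma 2 uses Newman's construction [16], as is customary when passing from splines to rational functions [17].

### 2.3 Close spectra give close inferences

Fix an experiment. Let $K_\mu$ be the covariance matrix of $(z(t_j)/\sigma_j)_j$ under $\mu$, so that $\operatorname{tr}K_\mu=P|\mu|$.

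**Lemma 1.** *For all spectra $\mu,\nu$:*

1. $\mathrm{KL}(p_\mu\|p_\nu)+\mathrm{KL}(p_\nu\|p_\mu)\le2P\,d(\mu,\nu)^2$.
2. *Let $\hat z^\mu_j,\hat z_j^\nu$ be the posterior means of $z(t_j)$ under the two priors. For data drawn from $p_\mu$,*
$$\sum_j\sigma_j^{-2}\,\mathbb E\|\hat z_j^\mu-\hat z_j^\nu\|^2\le4P\,d(\mu,\nu)^2.$$
3. *If $\mu=\mu_0+\mu_1$ is a sum of spectra, then*
$$\mathrm{KL}(p_\mu\|p_\nu)\le2P\,d(\mu_0,\nu)^2+\tfrac12\operatorname{tr}\left((I+K_\nu)^{-1}K_{\mu_1}\right).$$

*Proof.* Let $A=I+K_\mu$ and $A'=I+K_\nu$. We have $K_\mu=XX^*$, where $X$ acts on $L^2(\eta;\mathbb C^n)$ by

$$(Xg)_j=\sigma_j^{-1}\int e^{-2\pi i\omega t_j}(d\mu/d\eta)^{1/2}g\,d\eta .$$

Define $Y$ in the same way from $\nu$. Then $\|X-Y\|_F^2=Pd^2$, where $d=d(\mu,\nu)$.

1. Let $r_k$ be the eigenvalues of $A'^{-1}A$. The singular values of $A'^{-1/2}(X\ \ I)$ are $\sqrt{r_k}$, and those of $A'^{-1/2}(Y\ \ I)$ all equal one. Since $A'\succeq I$, Mirsky's inequality [5] gives $\sum(\sqrt{r_k}-1)^2\le Pd^2$. Exchanging $\mu$ and $\nu$ gives $\sum(1/\sqrt{r_k}-1)^2\le Pd^2$. The sum of the two divergences is therefore
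$$\tfrac12\sum_k\left(\sqrt{r_k}-1/\sqrt{r_k}\right)^2\le2Pd^2.$$

2. In rescaled coordinates the posterior mean is $(I-A^{-1})x$. The left side thus equals
$$\|(A^{-1}-A'^{-1})A^{1/2}\|_F^2\le\|A'^{1/2}A^{-1/2}-A'^{-1/2}A^{1/2}\|_F^2=\sum_k(r_k+r_k^{-1}-2)\le4Pd^2.$$

3. We have $2\,\mathrm{KL}(p_\mu\|p_\nu)=\operatorname{tr}A'^{-1}A-nm+\log\det A'-\log\det A$. Split the trace, use $\det A\ge\det(I+K_{\mu_0})$, and apply the first point to $\mu_0$. □

In particular,

$$E_{\rm mem}(\ell)\le E_{\rm LEG}(\ell)\le2E_{\rm spec}(\ell).\tag{3}$$

### 2.4 Building rational spectra

**Lemma 2.** *Let $r\ge1$, and let $Q$ be a polynomial of degree at most $r$ with $|Q|\le S$ on an interval $J$. There is a rational function $\mathcal R$ of degree $O(r^2)$ with*

$$\|\mathcal R-Q1_J\|_{L^2(\mathbb R)}\le2^{-r}S|J|^{1/2}.$$

*Proof.* By scaling, take $J=[-1,1]$. For an integer $k\ge r$, let

$$\Pi(x)=\prod_{j=0}^k\left(\frac{2^{-j}-x}{2^{-j}+x}\right)^{2k}.$$

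For $2^{-k}\le x\le1$, every fraction has modulus at most $1$ and some fraction has modulus at most $1/3$. Thus $0\le\Pi(x)\le9^{-k}$. Also $\Pi(-x)=1/\Pi(x)$. It follows that

$$\chi(y)=\left(1+\Pi\Big(\frac{1-y^2}{1+y^2}\Big)\right)^{-1}$$

takes values in $[0,1]$, and is within $9^{-k}$ of $1_J$ outside a set of length $O(2^{-k})$.

Let $\tilde Q(y)=Q(y)/(1+(y/2)^{2k})$. On $J$ it is within $4^{-k}S$ of $Q$. Chebyshev's bound $|Q(y)|\le S(2|y|)^r$ for $|y|\ge1$ gives $|\tilde Q(y)|\le4^rS\min(1,2/|y|)$ everywhere. So $\mathcal R=\chi\tilde Q$ has degree $O(k^2)$ and error $O(4^r2^{-k/2}S)$. Take $k$ to be a large constant multiple of $r$. □

**Proposition 1.** *If $\mu_{\rm sc}=0$, then $E_{\rm spec}(\ell)\to0$.*

*Proof.* Finitely many atoms carry almost all of $|\mu_{\rm pp}|$, so by (1) it suffices to treat $f$. Step functions are dense in $L^2$, so Lemma 2 provides a rational matrix $\mathcal R$ arbitrarily close to $f^{1/2}$ in $L^2$. By averaging we may assume $\mathcal R(-\omega)=\overline{\mathcal R(\omega)}$. Then $\mathcal R^*\mathcal R$ is a LEG density, and (2) shows that its square root is close to $f^{1/2}$. □

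For example, the sinc kernel is not integrable, but its spectral density is the indicator of an interval. Rank $O(\log^2(1/\varepsilon))$ therefore achieves $E_{\rm LEG}\le\varepsilon$.

## 3 The limits of bounded memory

Our lower bounds use only **regular experiments**, which have spacing $h$ and constant noise variance $\lambda$. Let $\rho_M(h,\lambda)$ be the limit superior, as $m\to\infty$, of the infimal regret per observation of a memory-$M$ forecaster. Since $P=m/\lambda$,

$$\rho_M(h,\lambda)\le E_{\rm mem}(M)/\lambda.\tag{4}$$

### 3.1 The cost of forgetting

Extend the observations to a stationary sequence $(x_t)_{t\in\mathbb Z}$, and let $\vec x=(x_0,\ldots,x_{W-1})$. Define

$$V=\operatorname{Cov}\left(\mathbb E[\vec x\,|\,x_{<0}]\right),\qquad\Sigma=\operatorname{Cov}(\vec x\,|\,x_{<0}).$$

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1}V$.

**Lemma 3.** *For all integers $W,s\ge1$,*

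$$\sum_{k>(s+1)M}\log\left(1+4^{-1/s}\beta_k\right)\le2W\rho_M(h,\lambda).$$

*Proof.* Cut a long experiment into blocks of length $W$. Consider one block, and for now define $V,\Sigma,\beta_k$ using its finite past. Let $U$ be the forecaster's summary of that past, and let $\mathsf h$ denote differential entropy. The forecast density of the block depends on the past only through $U$. So the regret on the block is at least

$$\mathsf h(\vec x\,|\,U)-\mathsf h(\vec x\,|\,\text{past}).\tag{5}$$

1. *The linear functionals.* Conditioning on them subtracts a matrix of rank at most $M$ from $V$. Subtract the resulting conditional mean from $\vec x$, whiten by $\Sigma$, and rotate. This leaves (5) unchanged, and gives coordinates
$$y_k=\sqrt{\beta_k'}\,\zeta_k+w_k,\qquad\beta_k'\ge\beta_{k+M}.$$
Here $\zeta$ is standard normal and independent of the linear functionals, while $w$ is standard normal and independent of $\zeta$ and the past.

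2. *The bits.* Let $I_k$ be the mutual information between $\zeta_k$ and $U$ given $\zeta_{<k}$. Then $\sum_kI_k\le M\log2$. The conditional entropy power inequality [18] says that $e^{2\mathsf h(\cdot|\cdot)}$ is superadditive over conditionally independent scalar summands. It yields
$$\mathsf h(y_k|U,y_{<k})\ge\mathsf h(y_k|U,\zeta_{<k})\ge\mathsf h(w_k)+\tfrac12\log\left(1+\beta_k'e^{-2I_k}\right).$$
At most $sM$ indices have $I_k>(\log2)/s$. Hence (5) is at least $\frac12\sum_{k>(s+1)M}\log(1+4^{-1/s}\beta_k)$.

This bound does not depend on the forecaster. As the past lengthens, $V$ and $\Sigma$ converge to their infinite-past values. Averaging over the blocks completes the proof. □

### 3.2 What must be remembered?

We bound the $\beta_k$ from below in two ways, one for the singular spectrum and one for the density. Write the folded spectrum as $F\,d\theta+\tilde\mu_{\rm sing}$. For a matrix $H$, let $\operatorname{tail}_\ell(H)$ be its squared Frobenius distance from the matrices of rank at most $\ell$.

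**Lemma 4.** *Suppose $E_{\rm mem}(M)\le\varepsilon$, and fix $h$.*

1. *For every $\lambda$, we have $V\succeq T_W(\tilde\mu_{\rm sing})$ and $\Sigma\preceq\lambda I+T_W(F)$.*
2. *If $0\preceq\mu'\preceq\tilde\mu_{\rm sing}$, then the eigenvalues of $T_W(\mu')/W$ beyond the largest $(s+1)M$ sum to at most $2\cdot4^{1/s}\varepsilon$.*
3. *For every $\lambda$ there is a function $a(\theta)=\sum_{k\ge0}a_ke^{2\pi ik\theta}$, with real matrix coefficients, such that $a^*a=\lambda(\lambda I+F)^{-1}$ and*
$$\operatorname{tail}_{2M}\left((a_{j+k+1})_{0\le j<W,\ k\ge0}\right)\le10\,\varepsilon W/\lambda\qquad\text{for every }W.$$

*Proof.* Let $\xi_t$ be the innovations of $x_t$, normalized to have identity covariance.

1. The singular spectral component of $x$ lies in the closed linear span of $x$. It is uncorrelated with every $\xi_t$, because $\xi$ has an absolutely continuous spectrum. By the Wold decomposition [2], it is determined by the remote past. Conditioning on $x_{<0}$ therefore reveals at least this component, which gives both inequalities.

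2. Let $\tau_k$ be the eigenvalues of $T_W(\mu')$. The first point gives $\beta_k\ge\tau_k/(\lambda+W|\mu|)$. Insert this in Lemma 3, use (4), multiply by $\lambda$, and let $\lambda\to\infty$.

3. Let $a$ be the transfer function of the filter taking $x/\sqrt\lambda$ to $\xi$. Since $\xi$ is white, $a(I+F/\lambda)a^*=I$ almost everywhere, which is the stated identity. The Fourier coefficients of $a$ are $a_k=\operatorname{Cov}(\xi_t,e_{t-k})$, and these vanish for $k<0$.

   The block Hankel matrix in the statement is thus $H=\operatorname{Cov}(\vec\xi,e_{<0})$, where $\vec\xi=(\xi_0,\ldots,\xi_{W-1})$. In particular $\|H\|\le1$. Write
$$\vec x-\mathbb E[\vec x\,|\,x_{<0}]=G\vec\xi,\qquad GG^\top=\Sigma.$$
   The block $\vec x$ is independent of the past noise $e_{<0}$. Therefore
$$\operatorname{Cov}\left(G^{-1}\mathbb E[\vec x\,|\,x_{<0}],\ e_{<0}\right)=-H,$$
   and projecting onto the span of the past noise gives $G^{-1}VG^{-\top}\succeq HH^\top$. So the $k$th squared singular value of $H$ is at most $\min(1,\beta_k)\le5\log(1+\beta_k/4)$. Now apply Lemma 3 with $s=1$, together with (4). □

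### 3.3 Generality of LEG models

**Theorem 1 (Generality).** *For every continuous stationary kernel,*

$$\lim_{\ell\to\infty}E_{\rm LEG}(\ell)=\lim_{M\to\infty}E_{\rm mem}(M)=\tfrac12|\mu_{\rm sc}|.$$

*Proof.* For the upper bound, apply Lemma 1.3 with $\mu_1=\mu_{\rm sc}$. The trace term is at most $\frac12P|\mu_{\rm sc}|$, and Proposition 1 makes $d(\mu_0,\nu)$ arbitrarily small.

For the lower bound, apply Lemma 4.2 to the folded version $\mu'$ of $\mu_{\rm sc}$. The matrix $T_W(\mu')/W$ has trace $|\mu_{\rm sc}|$, and its largest eigenvalue tends to zero as $W\to\infty$. So $|\mu_{\rm sc}|\le2\cdot4^{1/s}E_{\rm mem}(M)$ for all $s$ and $M$. Let $s\to\infty$ and use (3). □

Thus one LEG kernel can serve all experiments, to any prescribed accuracy, if and only if there is no singular continuous spectrum. This includes all square-integrable kernels, all periodic kernels, and all long-memory kernels that have a spectral density.

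On the other hand, for every $\gamma<1/2$ there is a nonzero singular continuous spectrum whose kernel is $O(|\tau|^{-\gamma})$ [19]. Such a kernel, with $\gamma>0$, is the uniform limit of the integrable kernels $C(\tau)e^{-|\tau|/k}$. By [1] it is therefore a uniform limit of LEG kernels. Yet the inference error stays bounded away from zero at every rank.

Does this obstruction depend on varying the noise level? It does not.

**Proposition 2.** *Let $V_{\rm ac}=\int f\,d\omega$ and $V_{\rm sc}=\mu_{\rm sc}(\mathbb R)$. For every $M$ and every fixed $\lambda$,*

$$\sup_h\rho_M(h,\lambda)\ge\tfrac12\log\det\left(I+(\lambda I+V_{\rm ac})^{-1}V_{\rm sc}\right).$$

*Proof.* Fix $W$. By Section 1.1, there is a sequence $h\to\infty$ along which the kernels of $f\,d\omega$ and $\mu_{\rm sc}$ tend to zero at all the lags $h,2h,\ldots,(W-1)h$. Their matrices $T_W$ then tend to $I\otimes V_{\rm ac}$ and $I\otimes V_{\rm sc}$. By Lemma 4.1, the $\beta_k$ asymptotically dominate the eigenvalues of $(\lambda I+V_{\rm ac})^{-1}V_{\rm sc}$, each repeated $W$ times. Apply Lemma 3, then let $W\to\infty$ and $s\to\infty$. □

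The obstruction does require arbitrarily sparse data. If the error may also grow with the duration $T=t_m-t_1$, then integrability can be dropped with nothing in its place.

**Proposition 3.** *For every continuous stationary kernel and every $\varepsilon>0$, there are a LEG spectrum $\nu$ and a constant $c$ such that every experiment satisfies*

$$\mathrm{KL}(p_\mu\|p_\nu)\le\varepsilon(P+T)+c.$$

*Proof.* Choose a finite symmetric family of intervals $[\omega_k-w_k,\omega_k+w_k]$, of total length at most $\varepsilon^2$, carrying all but $\varepsilon$ of $|\mu_{\rm sc}|$. Let $\mu_1$ be the restriction of $\mu_{\rm sc}$ to their union. Form $\nu$ by approximating $f\,d\omega+\mu_{\rm pp}$ as in Proposition 1, and adding the LEG kernel

$$\sum_k2v_ke^{-2\pi w_k|\tau|}\cos(2\pi\omega_k\tau)I,\qquad v_k=w_k/\varepsilon.$$

The added spectrum has mass at most $n\varepsilon$. So (1) gives $d(\mu-\mu_1,\nu)^2=O(\varepsilon)$.

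It remains to bound the trace in Lemma 1.3. We have $K_{\mu_1}=\int u_\omega u_\omega^*\otimes d\mu_1(\omega)$, where $u_\omega=(e^{-2\pi i\omega t_j}/\sigma_j)_j$. Suppose $\omega$ lies in interval $k$, and let $\gamma=2\pi w_k$. Then $K_\nu\succeq K'\otimes I$, where $K'$ is the rescaled covariance matrix of the kernel $v_ke^{-\gamma|\tau|}e^{-2\pi i\omega_k\tau}$.

The quantity $u_\omega^*(I+K')^{-1}u_\omega$ is at most the squared reproducing-kernel norm of any interpolant. With $g(t)=e^{-2\pi i(\omega-\omega_k)t}$, the Ornstein–Uhlenbeck norm gives the bound

$$\frac1{v_k}\left(|g(t_1)|^2+\frac1{2\gamma}\int_{t_1}^{t_m}|g'+\gamma g|^2dt\right)\le\frac{1+\gamma T}{v_k}=\frac1{v_k}+2\pi\varepsilon T.$$

Integrate against $\operatorname{tr}d\mu_1$ and rescale $\varepsilon$. □

## 4 The optimal rank

We now reverse the inequalities (3). The plan has three parts.

1. At each noise level, Lemma 4 shows that the whitening filter $a$ has nearly low-rank Hankel sections.
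2. We show that such a filter is nearly rational.
3. The filter at noise level $\lambda$ resolves the spectrum only where its density is comparable to $\lambda$. We combine all the levels through an exact telescoping identity.

### 4.1 From Hankel sections to rational functions

**Lemma 5.** *Let $c(\theta)=\sum_{k\ge0}c_ke^{2\pi ik\theta}$ be a scalar function with $|c|\le2$, and let $H_W=(c_{j+k})_{0\le j<W,\,k\ge0}$. Let $\ell\ge1$ and $0<\delta\le1$. Suppose*

$$\operatorname{tail}_\ell(H_W)\le\delta W\qquad\text{for every }W.$$

*Put $L=\log(4\ell/\delta)$. Then there is a rational function $\mathcal R$ of degree $O(\ell L^3)$ with*

$$\|\mathcal R-c\,1_{[-1/2,1/2]}\|^2_{L^2(\mathbb R)}=O(L^4\delta).$$

*Proof.* For a sequence $v$ write $\hat v(\theta)=\sum_kv(k)e^{2\pi ik\theta}$. Let $r=\lceil C_0L\rceil$, where $C_0$ is a sufficiently large absolute constant.

*Step 1. Discarding long lags.* Since $\|H_W\|\le2$, we have $\|H_W\|_F^2\le4\ell+\delta W$. Every $c_k$ with $k\ge W$ appears $W$ times in $H_W$. Taking $W=k_0=\lceil\ell/\delta\rceil$ gives

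$$\sum_{k\ge k_0}|c_k|^2\le5\delta.$$

*Step 2. Splitting into scales.* For $b=1,2,4,\ldots$, let $\kappa_b$ be the $r$-fold convolution of the uniform distribution on $\{0,\ldots,b-1\}$. It is supported in $[0,rb)$ and bounded by $1/b$. Also $|\hat\kappa_b|\le1$, and

$$|\hat\kappa_b(\theta)|=\left|\frac{\sin\pi b\theta}{b\sin\pi\theta}\right|^r\le2^{-r}\qquad\text{when }\operatorname{dist}(\theta,\mathbb Z)\ge1/b.\tag{6}$$

Let $\Phi_b$ be the cumulative distribution function of $\kappa_b*\kappa_b$, so that $\Phi_1(k)=1$ for $k\ge0$. A uniform variable on $\{0,\ldots,2b-1\}$ is a uniform variable on $\{0,\ldots,b-1\}$ plus $b$ times an independent fair bit. Hence

$$\Phi_b-\Phi_{2b}=\kappa_b*v_b,\qquad v_b=\kappa_b*g_b,\qquad g_b(k)=1_{k\ge0}\,\mathbb P\left(b\cdot\mathrm{Bin}(2r,\tfrac12)>k\right).$$

The sequence $v_b$ is supported in $[0,3rb)$, takes values in $[0,1]$, and satisfies $|\hat v_b|\le2rb\,|\hat\kappa_b|$. Define

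$$c^{(b)}(\theta)=\sum_kc_k\,(\kappa_b*v_b)(k)\,e^{2\pi ik\theta}.$$

Let $b_*$ be the power of two in $[2k_0,4k_0)$. The function $c-\sum_{b<b_*}c^{(b)}$ has coefficients $c_k\Phi_{b_*}(k)$. For $k<k_0$ we have $\Phi_{b_*}(k)\le(k_0/b_*)^{2r}\le4^{-r}$. Together with Step 1, this shows that the remainder has squared norm $O(\delta)$.

*Step 3. Each scale concentrates on $O(\ell)$ short intervals.* Fix $b<b_*$ and put $W=rb$. Write $H_W=H'+\Delta$, with $\operatorname{rank}H'\le\ell$ and $\|\Delta\|_F^2\le\delta W$. Define

$$D=\operatorname{diag}(\kappa_b(j))_{0\le j<W},\qquad u_\theta=(v_b(k)e^{2\pi ik\theta})_{k\ge0},\qquad y_\theta=DH_Wu_\theta.$$

Expanding the definitions gives

$$\hat y_\theta(\psi)=\int c(\varphi)\,\hat\kappa_b(\psi-\varphi)\,\hat v_b(\theta-\varphi)\,d\varphi,\qquad\hat y_\theta(\theta)=c^{(b)}(\theta).$$

If $\psi$ is at least $2/b$ from $\theta$ on the circle, then for each $\varphi$ the bound (6) applies to one of the last two factors. In that case

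$$|\hat y_\theta(\psi)|\le\epsilon_b:=4rb\,2^{-r}.\tag{7}$$

So $y_\theta$ is concentrated near frequency $\theta$. We now show that an $\ell$-dimensional space can capture such vectors near only $O(\ell)$ frequencies.

Let $\mathsf P$ be the orthogonal projection onto the range of $DH'$. Let $\{w_k\}$ be an orthonormal basis of that range, and put $\varrho=\sum_k|\hat w_k|^2$. Then $\int\varrho\le\ell$. Cut $[-\frac12,\frac12)$ into $b$ equal intervals. For each interval $J$, let $J^+$ be its $2/b$-neighborhood on the circle. Call $J$ **active** if $\int_{J^+}\varrho>1/4$. Almost every point lies in at most five of the sets $J^+$, so at most $20\ell$ intervals are active.

Suppose $\theta$ lies in an inactive interval $J$. Split $\hat y_\theta$ into its parts on and off $J^+$. Applying Cauchy–Schwarz to the first part and (7) to the second gives

$$\|\mathsf Py_\theta\|\le\tfrac12\|y_\theta\|+\epsilon_b.$$

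On the other hand,

$$\|(I-\mathsf P)y_\theta\|\le\|D\Delta u_\theta\|\le\|\Delta u_\theta\|/b.$$

It follows that $\|y_\theta\|\le2\epsilon_b+2\|\Delta u_\theta\|/b$. We also have $|c^{(b)}(\theta)|^2\le W\|y_\theta\|^2$, and Parseval's identity gives $\int\|\Delta u_\theta\|^2d\theta\le\|\Delta\|_F^2$. Therefore

$$\int_{\text{inactive}}|c^{(b)}|^2\le8W\left(\epsilon_b^2+\frac{\delta W}{b^2}\right)=O(r^2\delta).$$

Here we used $b\le8\ell/\delta$ and the choice of $r$ to absorb the term in $\epsilon_b$.

*Step 4. Approximating on the active intervals.* The function $c^{(b)}$ has frequencies in $[0,4rb)$, and the moduli of its coefficients sum to at most $4\sqrt{rb}$. On an interval of length $1/b$, its Taylor polynomial of degree $100r$ about the midpoint has error at most

$$4\sqrt{rb}\,\frac{(4\pi r)^{100r}}{(100r)!}\le4\sqrt{rb}\,2^{-100r}.$$

Apply Lemma 2 to this polynomial on each active interval, and add the results. We obtain a rational function of degree $O(\ell r^2)$ within $L^2$ distance $O(r\sqrt\delta)$ of $c^{(b)}1_{[-1/2,1/2]}$.

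There are $O(L)$ scales. Summing over them gives degree $O(\ell L^3)$ and distance $O(L^2\sqrt\delta)$. □

### 4.2 Optimality of LEG models

All three errors in Definition 3 scale linearly with the kernel, so we normalize $|\mu|\le1$. We need one more parameter, which enters only through its logarithm.

**Definition 4.** A number $\Gamma\ge1$ is an **$\varepsilon$-range** for $\mu$ if

$$\operatorname{tr}\mu\{|\omega|\ge\Gamma/2\}\le\varepsilon\qquad\text{and}\qquad\int_{\operatorname{tr}f>\Gamma}\operatorname{tr}f\,d\omega\le\varepsilon.$$

Every spectrum has a finite $\varepsilon$-range for every $\varepsilon>0$.

**Theorem 2 (Optimality).** *Let $|\mu|\le1$, $M\ge1$ and $0<\varepsilon<1$. Let $\Gamma$ be an $\varepsilon$-range for $\mu$, and put $L=\log(4M\Gamma/\varepsilon)$. If $E_{\rm mem}(M)\le\varepsilon$, then there is a LEG spectrum $\nu$ with*

$$\text{rank }O(ML^4)\qquad\text{and}\qquad d(\mu,\nu)^2=O(\varepsilon L^5).$$

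*Consequently, in every experiment,*

$$\mathrm{KL}(p_\mu\|p_\nu)+\mathrm{KL}(p_\nu\|p_\mu)+\sum_j\sigma_j^{-2}\,\mathbb E\|\hat z_j^\mu-\hat z_j^\nu\|^2=O(\varepsilon L^5P).$$

*Proof.* Replace $C(\tau)$ by $C(\tau/\Gamma)$, which changes none of the errors or ranks. Now the spectrum has mass at most $\varepsilon$ outside $(-\frac12,\frac12)$. The density has mass at most $\varepsilon$ on the set where $\operatorname{tr}f>\Gamma^2$. We use regular experiments with $h=1$.

*Step 1. The singular part.* Apply Lemma 4.2 with $s=1$ to the restriction of $\mu_{\rm pp}+\mu_{\rm sc}$ to $(-\frac12,\frac12)$, and let $W\to\infty$. By Section 1.1, at most $2M$ atoms carry all but $8\varepsilon$ of its mass. Keep these atoms and their mirror images. They form a LEG spectrum of rank $O(M)$, whose squared distance from $\mu_{\rm pp}+\mu_{\rm sc}$ is at most $9\varepsilon$.

*Step 2. Splitting the density by noise level.* Let $F$ be the folded density, extended by zero outside $[-\frac12,\frac12]$. Let $f_0$ be the restriction of $f$ to the set where $|\omega|<\frac12$ and $\operatorname{tr}f\le\Gamma^2$. Both $f-f_0$ and $F-f_0$ are nonnegative definite with mass at most $2\varepsilon$. So (1) gives $d(f,F)^2\le4\varepsilon$, and it suffices to approximate $F$.

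Let $\lambda_j=10\cdot2^j\varepsilon$, and let $j_*=O(L)$ be the first index $j\ge0$ with $\lambda_j\ge\Gamma^2/\varepsilon$. Telescoping the matrices $\lambda_jF(\lambda_j+F)^{-1}$ gives

$$F=\frac{\lambda_0F}{\lambda_0+F}+\sum_{0\le j<j_*}F_j+\frac{F^2}{\lambda_{j_*}+F},\qquad F_j=\frac{\lambda_jF^2}{(\lambda_j+F)(2\lambda_j+F)}.\tag{8}$$

Every term is a nonnegative-definite function of $F$. The first term has mass at most $n\lambda_0=O(\varepsilon)$. For the last term, note that $x\mapsto x^2/(\lambda+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Comparing the eigenvalues of $F\succeq f_0$ bounds the mass of that term by

$$\int\frac{\operatorname{tr}f_0^2}{\lambda_{j_*}}+\int\operatorname{tr}(F-f_0)\le\frac{\Gamma^2}{\lambda_{j_*}}+2\varepsilon\le3\varepsilon.$$

*Step 3. Approximating each whitening filter.* Fix $j<j_*$, and let $a$ be the filter of Lemma 4.3 at noise level $\lambda_j$. Let $c$ be any entry of $a-I$, so that $|c|\le2$. Apart from its first column, the matrix $H_W$ of $c$ is a submatrix of the block Hankel matrix in Lemma 4.3. Hence

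$$\operatorname{tail}_{2M+1}(H_W)\le10\,\varepsilon W/\lambda_j=2^{-j}W.$$

Apply Lemma 5 to every entry, and add back the identity. Extending $a$ by $I$ outside $[-\frac12,\frac12]$, we obtain a matrix $\mathcal R_j$ with rational entries of degree $O(ML^3)$ such that

$$\int_{\mathbb R}\|\mathcal R_j-a\|_F^2=O(L^42^{-j}).\tag{9}$$

Since $a$ has real coefficients, we may average to ensure $\mathcal R_j(-\omega)=\overline{\mathcal R_j(\omega)}$.

*Step 4. Turning filters into spectra.* Let

$$\phi(x)=\frac{|1-x^2|}{\sqrt{1+x^2}}.$$

This function is even and $\sqrt2$-Lipschitz, since $|\phi'(x)|=|x|(x^2+3)(1+x^2)^{-3/2}\le\sqrt2$ almost everywhere. Substituting $|a|^2=\lambda_j(\lambda_j+F)^{-1}$ gives the identity

$$F_j=\lambda_j\,\phi(|a|)^2\qquad\text{on }\mathbb R.$$

We therefore define

$$\tilde F_j=\lambda_j\,\phi(|\mathcal R_j|)^2=\lambda_j(I-\mathcal R_j^*\mathcal R_j)^2(I+\mathcal R_j^*\mathcal R_j)^{-1}.$$

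This matrix is nonnegative definite, has the symmetry of a spectrum, and has rational entries of degree $O(ML^3)$. By (2) and (9),

$$\int\|F_j^{1/2}-\tilde F_j^{1/2}\|_F^2\le4\lambda_j\int\|a-\mathcal R_j\|_F^2=O(\varepsilon L^4).$$

In particular $\tilde F_j$ is integrable, so it is a LEG density of rank $O(ML^3)$.

*Step 5. Summing.* Let $\nu$ consist of the atoms from Step 1 and the density $\sum_{j<j_*}\tilde F_j$. Its rank is $O(ML^4)$. By (1), (8) and the triangle inequality, $d(\mu,\nu)^2=O(\varepsilon L^5)$. The final claim is Lemma 1. □

Under very weak tail conditions, LEG models therefore attain the best possible rate of convergence, up to logarithms.

**Corollary 1.** *Suppose $\int|\omega|^\alpha\operatorname{tr}d\mu$ and $\int(\operatorname{tr}f)^{1+\alpha}d\omega$ are finite for some $\alpha>0$. If $E_{\rm mem}(M)=O(M^{-\gamma})$ for some $\gamma>0$, then*

$$E_{\rm LEG}(\ell)\le2E_{\rm spec}(\ell)=O\left(\ell^{-\gamma}\log^{4\gamma+5}\ell\right).$$

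*Here the constants may depend on the kernel and on $\gamma$. In particular, the three errors have the same polynomial decay exponent.*

*Proof.* Markov's inequality gives $\Gamma=O(\varepsilon^{-1/\alpha})$. For $\varepsilon$ of order $M^{-\gamma}$, we then have $L=O(\log M)$. Apply Theorem 2 with $M$ of order $\ell/\log^4\ell$, and use (3). □

Theorem 2 can also be read as a lower bound. If a spectrum is far in Hellinger distance from all LEG spectra of moderate rank, then every forecaster with small memory fails on some regular experiment.

## 5 Extensions

Several questions remain open.

- *Logarithms.* We have not optimized the powers of $L$, and we do not know whether the comparison between $E_{\rm LEG}$ and $E_{\rm mem}$ needs $\Gamma$ at all.
- *A single noise level.* The dichotomy of Theorem 1 persists at each fixed noise level, by Proposition 2. The proof of Theorem 2 uses forecasters at many noise levels. A version at one noise level would have to replace large noise by sparse sampling, and control the resulting aliasing.
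- *Learning.* We have treated the kernel as known. Theorem 2 shows that the LEG family contains a nearly optimal model, but it does not show that likelihood optimization finds it.
- *More dimensions.* Lemma 1 holds unchanged for processes on $\mathbb R^k$, so it applies to the Kronecker-product LEG kernels of [1]. Our lower bounds rely on the ordering of the line.
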